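# LOCAL CONVERGENCE OF INEXACT NEWTON-LIKE METHODS WITHOUT THE BANACH LEMMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Argyros–Hilout local convergence theorem for inexact Newton-like methods. The setting is a zero with invertible derivative, a center majorant, and a radial majorant whose derivative is convex. The proof does not invert the derivative at the iterates and does not estimate the exact Newton step. One inequality, used twice, replaces both steps. With the conventions implicit in the original statement, we obtain the same error bound on a ball at least as large, under a weaker condition on the forcing terms.

Two special cases and an example attaining the bound are included.

*Mathematics Subject Classification.* 65H10, 65J15, 49M15.

*Key words and phrases.* Inexact Newton-like method, majorant function, radius of convergence, preconditioner.

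## 1. INTRODUCTION

Let $\mathcal X$, $\mathcal Y$ be Banach spaces, and let $F:\mathcal D\subseteq\mathcal X\to\mathcal Y$ be continuously Fréchet-differentiable. This note deals with the iterative approximation of a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

In large problems it is often too costly to form $F'(x_n)$, or to solve the Newton equation exactly. The inexact Newton-like method (INLM) allows for both kinds of error:

$$x_{n+1}=x_n+s_n,\qquad \mathcal B(x_n)s_n=-F(x_n)+r_n\qquad(n\ge0). \tag{1.2}$$

The invertible operator $\mathcal B(x_n)\in\mathcal L(\mathcal X,\mathcal Y)$ stands in for $F'(x_n)$. The residual is controlled by

$$\|\mathcal P_nr_n\|\le\theta_n\|\mathcal P_nF(x_n)\|, \tag{1.3}$$

where $\theta_n\ge0$, and the preconditioner $\mathcal P_n$ is an invertible operator from $\mathcal Y$ onto a Banach space. Throughout, *invertible* means bounded and linear with a bounded inverse, $\operatorname{cond}(T)=\|T\|\,\|T^{-1}\|$, and $U(x,t)$ is the open ball with center $x$ and radius $t$.

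Inexact Newton methods go back to Dembo, Eisenstat and Steihaug [6], and the form (1.2)–(1.3) to Morini [10]. Chen and Li [5] studied (INLM) under weak Lipschitz conditions, and Ferreira and Gonçalves [7] under a majorant condition. Argyros and Hilout [4, Theorem 2.1] improved the radius and the error bound of [7] by means of a second, center majorant. For later variants see [2], [3], [8], [9].

The proofs in [4], [7], [9] share one plan, which [8] follows with a generalized inverse. They invert $F'(x_n)$ by the Banach lemma and bound the linearization error. They then estimate the exact Newton step $F'(x_n)^{-1}F(x_n)$ and compare the residual with that step.

Method (1.2), however, involves neither $F'(x_n)^{-1}$ nor the exact Newton step, and we show that its analysis needs neither. The linearization error is only ever acted on by two operators, $T=\mathcal B(x_n)^{-1}$ and $T=\mathcal P_n$. For both, the hypotheses are expressed through $\|TF'(x_n)\|$. We therefore bound the image of that error directly in terms of $\|TF'(x_n)\|$, for arbitrary $T$ (see (2.14)). The proof uses only the triangle inequality, the fundamental theorem of calculus, and the monotonicity of the increments of a convex function.

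Remark 2.2 shows that the theorem of [4] is recovered in full. Remark 2.3 records which steps come from earlier work.

## 2. LOCAL CONVERGENCE ANALYSIS OF (INLM)

The result is the following form of [4, Theorem 2.1].

**Theorem 2.1.** *Let $F:\mathcal D\subseteq\mathcal X\to\mathcal Y$ be continuously differentiable. For $x^*\in\mathcal D$ and $R>0$, put $\kappa=\sup\{t\in[0,R):U(x^*,t)\subseteq\mathcal D\}$.*

*Assume that $F(x^*)=0$, that $F'(x^*)$ is invertible, and that $f_0,f\in C^1[0,R)$ are real functions satisfying, for $x\in U(x^*,\kappa)$ and $\tau\in[0,1]$,*

$$\|F'(x^*)^{-1}[F'(x)-F'(x^*)]\|\le f_0'(\|x-x^*\|)-f_0'(0), \tag{2.1}$$

$$\|F'(x^*)^{-1}[F'(x)-F'(x^*+\tau(x-x^*))]\|\le f'(\|x-x^*\|)-f'(\tau\|x-x^*\|), \tag{2.2}$$

$$f(0)=0,\qquad f'(0)=f_0'(0)=-1, \tag{2.3}$$

$$f_0',\ f'\ \text{are nondecreasing, and } f'\ \text{is convex}. \tag{2.4}$$

*Choose $\theta,w_1,w_2\ge0$ with $w_1\theta+w_2<1$. Set $v_0=\sup\{t\in[0,R):f_0'(t)<0\}$, and*

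$$q(0)=0,\qquad q(t)=\frac{f(t)}{tf_0'(t)}-\frac{f'(t)}{f_0'(t)}\quad(0<t<v_0), \tag{2.5}$$

$$\alpha(t)=w_1(1+\theta)q(t)+w_1\theta+w_2, \tag{2.6}$$

$$\rho_1=\sup\{t\in[0,v_0):\alpha(t)<1\},\qquad\sigma_1=\min\{\kappa,\rho_1\}. \tag{2.7}$$

*Let $x_0\in U(x^*,\sigma_1)$. Suppose that each step of (INLM) uses invertible $\mathcal B(x_n)$, $\mathcal P_n$, and satisfies (1.3) together with*

$$\|\mathcal B(x_n)^{-1}F'(x_n)\|\le w_1,\qquad\|\mathcal B(x_n)^{-1}F'(x_n)-I\|\le w_2, \tag{2.8}$$

$$\theta_n\,\|(\mathcal P_n\mathcal B(x_n))^{-1}\|\,\|\mathcal P_nF'(x_n)\|\le w_1\theta. \tag{2.9}$$

*Then $\rho_1>0$, the iterates are well defined and lie in $U(x^*,\sigma_1)$, and $x_n\to x^*$. The number $\alpha_0=\alpha(\|x_0-x^*\|)$ belongs to $[0,1)$, and*

$$\|x_{n+1}-x^*\|\le\alpha_0\|x_n-x^*\|\qquad(n\ge0). \tag{2.10}$$

*The same holds if (2.9) is replaced by the condition of [4],*

$$\theta_n\operatorname{cond}(\mathcal P_nF'(x_n))\le\theta. \tag{2.11}$$

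*Proof.* On $[0,v_0)$ the function $|f_0'|=-f_0'$ is positive and nonincreasing, and $f(0)=0$ gives

$$|f_0'(t)|\,q(t)=\int_0^1\big(f'(t)-f'(\tau t)\big)\,d\tau. \tag{2.12}$$

The integrand is nonnegative. It is also nondecreasing in $t$: for $0\le u\le t$, first the convexity and then the monotonicity of $f'$ yield

$$f'(u)-f'(\tau u)\le f'(u+\tau(t-u))-f'(\tau t)\le f'(t)-f'(\tau t).$$

Thus $\alpha$ is continuous and nondecreasing, with $\alpha(0)\in[0,1)$. Hence $\rho_1>0$ and $0\le\alpha_0<1$.

Suppose that $x_n$ is defined and $t=\|x_n-x^*\|\le\|x_0-x^*\|$, as is the case for $n=0$. Write

$$e=x_n-x^*,\quad A=F'(x_n),\quad A_*=F'(x^*),\quad B=\mathcal B(x_n),\quad P=\mathcal P_n.$$

The linearization error is

$$y=F(x_n)-Ae=A_*\int_0^1A_*^{-1}\big(F'(x^*+\tau e)-A\big)e\,d\tau. \tag{2.13}$$

Let $T$ be any bounded linear operator from $\mathcal Y$ into a normed space. Since $TA=TA_*+TA_*\cdot A_*^{-1}(A-A_*)$, conditions (2.1) and (2.3) give $\|TA\|\ge|f_0'(t)|\,\|TA_*\|$. Therefore, by (2.13), (2.2) and (2.12),

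$$\|Ty\|\le\|TA_*\|\,|f_0'(t)|\,q(t)\,t\le\|TA\|\,q(t)\,t. \tag{2.14}$$

Since $F(x_n)=Ae+y$, the step (1.2) reads

$$x_{n+1}-x^*=(I-B^{-1}A)e-B^{-1}y+(PB)^{-1}Pr_n, \tag{2.15}$$

and (1.3) reads $\|Pr_n\|\le\theta_n\|PAe+Py\|$. Apply (2.14) with $T=B^{-1}$ and with $T=P$. By (2.8) and (2.9),

$$\begin{aligned}\|x_{n+1}-x^*\|&\le w_2t+w_1q(t)t+\theta_n\|(PB)^{-1}\|\,\|PA\|\,(1+q(t))\,t\\&\le\alpha(t)\,t\le\alpha_0t.\end{aligned}$$

As $\alpha_0<1$, induction shows that all iterates are defined, lie in $U(x^*,\sigma_1)$ and satisfy (2.10). Hence $x_n\to x^*$.

Finally, (2.8) and (2.11) imply (2.9), because $(PB)^{-1}=B^{-1}A\,(PA)^{-1}$. $\square$

**Remark 2.2.** The radius $\sigma_0$ of [4] is defined as in (2.7), with $v=\sup\{t\in[0,R):f'(t)<0\}$ in place of $v_0$. The constant $\alpha_0$ is the same as ours. The statement in [4] relies on three conventions that it does not list:

- $x_0\in U(x^*,\sigma_0)$;
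- $f(0)=0$, which is used in [4, (2.20)–(2.21)];
- $f_0'\le f'$, which is [4, (2.25)].

The last one gives $v\le v_0$, and so $\sigma_0\le\sigma_1$. Thus Theorem 2.1 contains [4, Theorem 2.1] and, for $f_0=f$, also [7, Theorem 4]. Strict monotonicity, convexity of $f_0'$, and the restrictions $\theta<1$, $w_2<w_1$ are not needed.

No valid case of the printed statement is lost through the last two conventions. Indeed, let $\sigma_0>0$, and suppose that the formula for $\alpha(t)$ is defined and takes values in $[0,1)$ for all $0<t<\sigma_0$, as that statement asserts. Boundedness as $t\to0$ forces $f(0)=0$. Moreover, $f_0'$ has no zero in $(0,\sigma_0)$, so it is negative there. Hence $\sigma_0\le\sigma_1$ again, and Theorem 2.1 applies.

If $v$ is used, some restriction on $f_0$ is necessary. Take $F(x)=x$ on $\mathbb R$, $R=1$, $f(t)=t^2/2-t$, $f_0(t)=2t^2-t$, $w_1=1$ and $\theta=w_2=0$. The formulas of [4] then give $\sigma_0=1$, but $\alpha_0=-1/4$ for $x_0=1/2$.

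**Remark 2.3.** The remainder formula (2.13) and the splitting (2.15) are standard. They appear in [4] and in [7, Lemmas 11 and 13]. Deducing monotonicity from (2.12) is the idea of [7, Proposition 7]. That monotonicity is used without proof in [4, (2.24)], so the first paragraph of our proof would also be needed to complete the argument there.

The simplification lies in (2.14), which removes two stages of the earlier proofs:

1. the construction and estimation of $F'(x)^{-1}$, or of its generalized version ([4, (2.16)–(2.17)], [7, Lemmas 1 and 10], [8, Lemmas 1 and 7], [9, Lemma 5(a)]);
2. the estimate of the exact Newton step, through which the residual was bounded ([4, (2.20) and (2.22)], [7, Lemma 12], [8, Lemma 9], [9, Lemma 5(b)]).

Our comparison refers to these four proofs.

The lower bound for $\|TA\|$ is the triangle inequality familiar from the norm estimate in the Banach lemma, but no inverse has to be produced. In particular, completeness plays no role. If the integral in (2.13) is taken in the completion, the proof holds in normed spaces, where the Banach lemma can fail. In Banach spaces $F'(x)$ is of course invertible on $U(x^*,\sigma_1)$, by the Neumann series, since (2.1) gives $\|I-F'(x^*)^{-1}F'(x)\|<1$. So the condition number in (2.11) is always finite, although the proof does not use this fact.

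We now specialize the majorants and the preconditioner.

**Case 1: (Lipschitz majorants)** Let $K_0,K,w_1>0$, and

$$f_0(t)=\frac{K_0t^2}{2}-t,\qquad f(t)=\frac{Kt^2}{2}-t.$$

With $a=w_1(1+\theta)$ and $b=1-w_1\theta-w_2$, formulas (2.5)–(2.7) become

$$q(t)=\frac{Kt}{2(1-K_0t)},\qquad\sigma_1=\min\Big\{\kappa,\ \frac{2b}{aK+2bK_0}\Big\}. \tag{2.16}$$

For Newton's method $a=b=1$, and we recover the radius $\min\{\kappa,\,2/(2K_0+K)\}$ of [1], [4].

**Case 2: (Preconditioning by the approximate derivative)** Let $\mathcal P_n=\mathcal B(x_n)^{-1}$ and $\theta_n=\theta$. Then (2.9) follows from (2.8). Under the other hypotheses of Theorem 2.1, the test

$$\|\mathcal B(x_n)^{-1}r_n\|\le\theta\,\|\mathcal B(x_n)^{-1}F(x_n)\|$$

therefore suffices. Condition (2.11) would divide this tolerance by $\operatorname{cond}(\mathcal B(x_n)^{-1}F'(x_n))$.

The following example shows that, for $w_1=1+w_2$, the bound and the radius can both be attained. It uses an odd extension of the majorant, as in [7, Remark 2].

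**Example 2.4.** Take $\mathcal X=\mathcal Y=\mathcal D=\mathbb R$, $x^*=0$, $R=1$, and

$$F(x)=x-\frac{x|x|}{2}.$$

Since $F'(x)=1-|x|$, Case 1 applies with $K_0=K=1$. Let $\theta,w_2\ge0$ and $w_1=1+w_2$ satisfy $w_1\theta+w_2<1$, and choose

$$\mathcal B(x_n)=F'(x_n)/w_1,\qquad\mathcal P_n=I,\qquad\theta_n=\theta,\qquad r_n=-\theta F(x_n).$$

For $|x_n|<1$, conditions (1.3), (2.8) and (2.11) hold, and $F(x_n)/F'(x_n)=(1+q(|x_n|))x_n$. Hence

$$x_{n+1}=x_n-w_1(1+\theta)(1+q(|x_n|))\,x_n=-\alpha(|x_n|)\,x_n.$$

Thus (2.10) is an equality for $n=0$. Also $\sigma_1=2b/(a+2b)<1$ and $\alpha(\sigma_1)=1$, so the iteration started at $x_0=\sigma_1$ alternates between $\sigma_1$ and $-\sigma_1$.

## REFERENCES

Numbered statements of [7]–[9] are cited from the arXiv versions.

1. I.K. Argyros, A unifying local–semilocal convergence analysis and applications for two-point Newton-like methods in Banach space, *J. Math. Anal. Appl.* 298 (2004), 374–397.
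2. I.K. Argyros, Y.J. Cho, S. George, Y. Xiao, Local convergence of inexact Newton-like method under weak Lipschitz conditions, *Acta Math. Sci.* 40 (2020), 199–210.
3. I.K. Argyros, S. George, Improved local convergence analysis of inexact Newton-like methods under the majorant condition, *Appl. Math. (Warsaw)* 42 (2015), 343–357.
4. I.K. Argyros, S. Hilout, Local convergence analysis of inexact Newton-like methods, *J. Nonlinear Sci. Appl.* 2 (2009).
5. J. Chen, W. Li, Convergence behaviour of inexact Newton methods under weak Lipschitz condition, *J. Comput. Appl. Math.* 191 (2006), 143–164.
6. R.S. Dembo, S.C. Eisenstat, T. Steihaug, Inexact Newton methods, *SIAM J. Numer. Anal.* 19 (1982), 400–408.
7. O.P. Ferreira, M.L.N. Gonçalves, Local convergence analysis of inexact Newton-like methods under majorant condition, *Comput. Optim. Appl.* 48 (2011), 1–21; arXiv:0807.3903.
8. M.L.N. Gonçalves, Inexact Gauss–Newton like methods for injective-overdetermined systems of equations under a majorant condition, *Numer. Algorithms* 72 (2016), 377–392; arXiv:1306.6937.
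9. M.L.N. Gonçalves, F.R. Oliveira, An inexact Newton-like conditional gradient method for constrained nonlinear systems, arXiv:1705.07684.
10. B. Morini, Convergence behaviour of inexact Newton methods, *Math. Comp.* 68 (1999), 1605–1613.
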